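\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\nbr}{\mathrm{nbr}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\muGML}{\ensuremath{\mu}GML}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\title{The Price of Convergence in Recurrent Graph Neural Networks\\ on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent graph neural network (RGNN) can stop by passing a global halting test or by converging to a fixed point. Bollen and Vansummeren (2026) showed that on undirected graphs the two mechanisms express the same graded-bisimulation-invariant classifiers, and left the directed case open. We settle it for simple RGNNs, which use ReLU networks and sum aggregation, and we determine its cost. On directed graphs, every invariant halting RGNN has a simple converging equivalent that stabilises within $2^{O(n^2)}$ iterations on $n$ vertices. This is optimal: there is a simple RGNN with integer weights that halts within $n$ iterations, and whose simple converging equivalents all need $2^{\Omega(n^2)}$ iterations, whatever real weights they use. Moreover, none of these equivalents has only algebraic weights, whereas a single transcendental weight suffices for every computable invariant classifier. The graded modal $\mu$-calculus avoids both obstacles: each of its sentences is expressed on directed graphs by a simple RGNN with integer weights that converges in polynomial time.
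\end{abstract}

\section{Introduction}

A graph neural network stores a feature vector at each vertex and updates it from the vectors of the vertex's neighbours. A \emph{recurrent} graph neural network (RGNN) repeats the same update a number of times that depends on the input, and so needs a rule for stopping. In a \emph{converging} RGNN, following Scarselli et al.\ (2009), the computation is over when the feature vectors no longer change. In a \emph{halting} RGNN (Bollen et al.\ 2025), it is over when all vertices pass a halting test in the same iteration. The second rule is a global operation added to a local model, and one would like to know what it contributes.

Bollen and Vansummeren (2026) proved that on undirected graphs it contributes no classifiers that are invariant under graded bisimulation. Their traffic-light protocol turns an invariant halting RGNN into a converging one. Under two side conditions, it also preserves the property of being \emph{simple}, that is, of using only sum aggregation and ReLU networks. The protocol lets a vertex ask its neighbours to resume computing, which is impossible along a directed edge. They therefore leave directed graphs open, although this is the usual setting of modal logic and the one in which halting RGNNs were introduced. They also ask which classifiers converging RGNNs express beyond those definable in monadic second-order logic.

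We show that for simple RGNNs the equivalence survives on directed graphs, but that its efficiency does not (Theorem~\ref{thm:main}). Replacing the halting test by convergence can raise the number of iterations from $n$ to $2^{\Theta(n^2)}$, and never needs to raise it further. It can also force the use of transcendental weights. An exponential slowdown and the need for transcendental weights both occur already for a halting RGNN whose features are all $0$ or $1$.

The lower bound (Proposition~\ref{prop:lower}) comes from the fact that a vertex must converge without knowing who reads it. If many different small graphs converge quickly, a vertex that reads copies of all of them cannot record how many copies of each it has. Some of the copies may later turn out to be finite unravellings of the graphs they resembled. The reader then cannot tell whether a true copy remains.

For the upper bound (Proposition~\ref{prop:upper}), each vertex guesses its graded bisimulation class and publishes the $h$-th class as $\theta^h$, for a transcendental number $\theta$. The sum of these values determines the guesses of the neighbours. Decoding the sum takes a different amount of time at each vertex, and wrong guesses can circulate on directed cycles. We give a revision rule under which all guesses nevertheless become correct and all activity ends. It follows that simple converging RGNNs express exactly the invariant classifiers.

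Finally, we show that the graded modal $\mu$-calculus (\muGML) needs only integer weights and polynomially many iterations (Theorem~\ref{thm:mu}). This answers the convergence question of Bollen et al.\ (2025) in its original, directed setting.

Sections~\ref{sec:prelim} and~\ref{sec:rgnn} give the definitions, and Section~\ref{sec:main} states the results. Section~\ref{sec:programs} introduces a programming model for simple RGNNs. Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:mu} contain the three main proofs. We turn to related work in Section~\ref{sec:related} and to limitations in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graphs.}
A \emph{graph} over a finite label set $X$ is a triple $G=(V,E,\lambda)$ with $V$ finite, $E\subseteq V\times V$ and $\lambda:V\to X$. Graphs are directed and may have loops. The \emph{successors} of $v$ form the set $\nbr(v)=\{u\mid (v,u)\in E\}$. A \emph{pointed graph} $P=(G,v)$ has \emph{root} $v$, and $|P|$ is its number of vertices. A \emph{classifier} maps pointed graphs to $\{0,1\}$.

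The \emph{join} $a\langle P_1,\dots,P_m\rangle$ consists of disjoint copies of $P_1,\dots,P_m$ and a new root, labelled $a$, with an edge to each of their roots. Inside a join, $x\cdot P$ stands for $x$ copies of $P$. The \emph{unravelling} $U_r(P)$ is the finite tree of walks of length at most $r$ from the root of $P$, each walk carrying the label of its last vertex.

\paragraph{Graded Bisimulation.}
We write $P\sim_0P'$ if the roots have the same label. We write $P\sim_{r+1}P'$ if, in addition, some bijection between the successors of the two roots matches $\sim_r$-equivalent vertices. Thus $P\sim_r U_r(P)$. Two pointed graphs are \emph{graded bisimilar}, written $P\sim P'$, if $P\sim_rP'$ for all $r$. A classifier is \emph{invariant} if it is constant on $\sim$-classes.

The \emph{agreement} $\alpha(P,P')\in\Nat\cup\{\infty\}$ is the number of $r\ge0$ with $P\sim_rP'$. The relations $\sim_r$ are successive refinements of a partition of the disjoint union of the two graphs. Hence $\alpha$ is computable in polynomial time, and
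\begin{equation}\label{eq:finite}
\alpha(P,P')>|P|+|P'|\quad\text{implies}\quad P\sim P'.
\end{equation}
The definitions also give
\begin{align}
\alpha(P,P'')&\ge\min\{\alpha(P,P'),\alpha(P',P'')\},\label{eq:ultra}\\
\alpha\bigl(a\langle P_1,\dots,P_m\rangle,\,a\langle P'_1,\dots,P'_m\rangle\bigr)&\ge 1+\min_i\alpha(P_i,P'_i).\label{eq:join}
\end{align}
Every $(G,v)$ is graded bisimilar to the join, with label $\lambda(v)$, of the $(G,u)$ with $u\in\nbr(v)$.

\section{Recurrent Graph Neural Networks}\label{sec:rgnn}

We use the model of Bollen and Vansummeren (2026), without the restriction to undirected graphs. A \emph{ReLU network} is a composition of affine maps with componentwise applications of $\relu(x)=\max(0,x)$ between them.

\begin{definition}[Simple RGNN]
A \emph{simple RGNN} of dimension $d$ consists of a map $\mathrm{In}:X\to\Real^d$ and ReLU networks $\mathrm{CMB}:\Real^{2d}\to\Real^d$ and $\mathrm{Out}:\Real^d\to\Real$. Its \emph{run} on a graph is given by
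\[
H_0(v)=\mathrm{In}(\lambda(v)),\qquad
H_{t+1}(v)=\mathrm{CMB}\Bigl(H_t(v),\sum_{u\in\nbr(v)}H_t(u)\Bigr).
\]
The \emph{output} of $v$ at time $t$ is $1$ if $\mathrm{Out}(H_t(v))\ge0$, and $0$ otherwise.
\end{definition}

We write $H_t(P)$ for the feature vector of the root of $P$ at time $t$. By induction on $t$,
\begin{equation}\label{eq:local}
P\sim_tP'\quad\text{implies}\quad H_t(P)=H_t(P').
\end{equation}

\begin{definition}[Converging RGNN]
A simple RGNN is \emph{converging} if on every graph there is a time $T$ with $H_{T+1}=H_T$. It \emph{expresses} the classifier given by the outputs at the first such time.
\end{definition}

\begin{definition}[Halting RGNN]
A \emph{simple halting RGNN} is a simple RGNN with a further ReLU network $\mathrm{Hlt}:\Real^d\to\Real$, such that on every graph there is a time $T$ with $\mathrm{Hlt}(H_T(v))\ge0$ for all $v$. It \emph{expresses} the classifier given by the outputs at the first such time.
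\end{definition}

In either case, the RGNN \emph{runs in time} $T(n)$ if this first time is at most $T(n)$ on all graphs with at most $n$ vertices. Two RGNNs are \emph{equivalent} if they express the same classifier, and an RGNN is \emph{invariant} if its classifier is. Converging RGNNs are invariant by~\eqref{eq:local}. Halting RGNNs need not be.

The \emph{weights} of a simple RGNN are the entries of its vectors $\mathrm{In}(x)$ and the coefficients, including biases, of all its affine maps. Its \emph{transcendence degree} is that of the field they generate over $\Rat$. It is $0$ exactly when all weights are algebraic.

The traffic-light protocol preserves simplicity under two conditions. The \emph{range condition} asks that $\mathrm{Hlt}$ take only the values $\pm1$ during runs. The \emph{bounded-change condition} asks for a uniform bound on the change of a component in one iteration.

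\section{Main Results}\label{sec:main}

Our main theorem determines the worst-case cost of removing the halting test.

\begin{theorem}\label{thm:main}
The following hold over directed graphs.
\begin{enumerate}
\item Every invariant simple halting RGNN is equivalent to a simple converging RGNN that runs in time $2^{O(n^2)}$.
\item There is an invariant simple halting RGNN with integer weights, running in time $n$, such that every equivalent simple converging RGNN needs time $2^{\Omega(n^2)}$ and has a transcendental weight.
\end{enumerate}
\end{theorem}

The theorem follows from two more precise statements.

\begin{proposition}\label{prop:lower}
There are invariant simple halting RGNNs $\cH_1$ and $\cH_2$ that have integer weights, run in time $n$, and satisfy the range and bounded-change conditions, with the following properties. All features of $\cH_1$ are $0$ or $1$. If a simple converging RGNN of transcendence degree $k$ runs in time $T(n)$ and is equivalent to $\cH_1$ or to $\cH_2$, then $k\ge1$ and, respectively,
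\[
T(n)\ge 2^{\,n/k-O(1)}\qquad\text{or}\qquad T(n)\ge 2^{\,n^2/(2k)-O(n)}.
\]
\end{proposition}

On undirected graphs, by contrast, the traffic-light protocol applies to both $\cH_1$ and $\cH_2$. It uses rational weights and runs in time $O(n^2)$, since until the simulation is complete it advances some vertex at least every second iteration.

A \emph{transcendence measure} for $\theta\in\Real$ is a nondecreasing function $\tau:\Nat\to\Nat$ such that $|p(\theta)|\ge2^{-\tau(N)}$ for every nonzero integer polynomial $p$ with degree at most $N$ and coefficients of absolute value at most $2^N$. Every computable transcendental number has a computable measure, and almost every number in $(0,1)$ has a polynomial one (Lemma~\ref{lem:measure}).

\begin{proposition}\label{prop:upper}
Let $\theta\in(0,1)$ have a computable transcendence measure $\tau$, and let $f$ be an invariant classifier.
\begin{enumerate}
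\item Some simple converging RGNN expresses $f$ with weights that are rational except for $\theta$ and one further real number. If $\tau$ is a polynomial, it runs in time $2^{O(n^2)}$.
\item If $f$ is computable, the further real number is not needed. If moreover $\tau$ is a polynomial and $f$ is computable in time $2^{O(n^2)}$, the running time is still $2^{O(n^2)}$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:all}
Simple converging RGNNs express exactly the invariant classifiers on directed graphs.
\end{corollary}

\begin{corollary}\label{cor:field}
Let $K$ be a field of computable real numbers. With weights restricted to $K$, simple converging RGNNs and invariant simple halting RGNNs express the same classifiers on directed graphs if and only if $K$ contains a transcendental number.
\end{corollary}

\begin{proof}
If $K$ is algebraic, $\cH_1$ has no converging equivalent. Otherwise $K$ contains a computable transcendental $\theta\in(0,1)$. By Proposition~\ref{prop:upper}, it then suffices to show that a halting RGNN with weights in $K$ expresses a computable classifier. Its weights generate a finite extension of a field of rational functions over $\Rat$, in which arithmetic and zero tests can be carried out symbolically. The sign of a nonzero element is found by numerical approximation. So the run can be simulated exactly. The translation from converging to halting RGNNs always exists: each vertex keeps its previous feature vector and tests whether it equals the current one (Bollen and Vansummeren 2026).
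\end{proof}

Our last result shows that the lower bound does not reach \muGML.

\begin{theorem}\label{thm:mu}
Over directed graphs, every \muGML{} sentence is expressed by a simple converging RGNN with integer weights that runs in polynomial time.
\end{theorem}

\section{Vertex Programs}\label{sec:programs}

We describe our networks as programs. A \emph{vertex program} has finitely many control states, some of them accepting, and finitely many real registers. The initial state and register values depend only on the label. A \emph{form} is an affine function of the registers $x$ of a vertex and of the sums $\Sigma x$ of these registers over its successors.

Each control state has a finite list of forms, called its \emph{tests}. In one iteration, every vertex determines which of its current tests are positive. The state and this outcome select a new state and, for each register $x$, a form $\varphi_x$. All registers are then updated simultaneously by
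\[
x\leftarrow x+\clip(\varphi_x),\qquad\text{where }\clip(y)=\max(-1,\min(1,y)).
\]
The program is \emph{legal} if, on every graph, no test of a current state ever has a value strictly between $0$ and $1$.

\begin{lemma}\label{lem:program}
A legal vertex program is executed, iteration by iteration, by a simple RGNN that satisfies the bounded-change condition and outputs $1$ exactly in the accepting states. Each of its weights is an integer, a coefficient of a form, or an initial register value.
\end{lemma}

\begin{proof}
The feature vector consists of the registers and an indicator $e_q$ for each state $q$. The first affine map evaluates all forms. For a test $\varphi$, the value $b=\relu(\varphi)-\relu(\varphi-1)$ always lies in $[0,1]$. If $\varphi$ belongs to the current state, $b$ is the truth value of $\varphi>0$.

Fix a state $q$ with $m$ tests and an outcome for them. Let $b'_i$ be $b_i$ or $1-b_i$ according to this outcome, and put $s=\relu(e_q+b'_1+\dots+b'_m-m)$. Then $s=1$ if this state and outcome are the current ones, and $s=0$ otherwise. We have $\clip(\varphi)=\relu(\varphi+1)-\relu(\varphi-1)-1$, and for $y\in[-1,1]$,
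\[
s\,y=\relu(y+s-1)-\relu(-y+s-1).
\]
Summing over all states and outcomes gives the new indicators and the increments of the registers. The readout is the sum of the accepting indicators minus $1$.
\end{proof}

An assignment $x:=\varphi$ that changes $x$ by at most $1$ takes one iteration. Tests with integer values are legal, so a program can use bits and counters, and can compare a counter with the sum of the successors' counters. Several processes that write to disjoint registers can run in parallel, by taking the product of their controls.

Following Siegelmann and Sontag (1995), a stack of bits $b_1b_2\cdots$, finite or infinite, is stored as $x=\sum_i(2b_i+1)4^{-i}$. The legal tests $4x$ and $4x-2$ tell whether it is nonempty and whether $b_1=1$. Pushing $b$ is $x:=(x+2b+1)/4$, and popping $b$ is $x:=4x-2b-1$. A vertex can therefore run any Turing machine with constant overhead.

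\section{The Lower Bound}\label{sec:lower}

We first show that fast convergence on many graphs makes a reader lose information. We then construct halting RGNNs whose classifiers need that information.

\subsection{Collisions}

For a finite set $\Omega\subseteq\Real$, let $A_j$ be the additive group generated by the products of at most $j$ elements of $\Omega$, with repetitions and the empty product allowed. It is finitely generated and torsion-free, so it has a basis over $\Int$.

\begin{lemma}\label{lem:rank}
If $\Rat(\Omega)$ has transcendence degree $k$, then $A_j$ has rank $O((j+1)^k)$.
\end{lemma}

\begin{proof}
Let $\xi=(\xi_1,\dots,\xi_k)$ be a transcendence basis, and let $e_1=1,e_2,\dots,e_r$ be a basis of $\Rat(\Omega)$ over $\Rat(\xi)$. Let $S_g$ consist of the sums $\sum_ip_i(\xi)e_i$ in which the $p_i$ are rational polynomials of degree at most $g$. Clearing denominators, we find a nonzero $q\in\Rat[\xi]$ and a number $g$ such that $qwe_i\in S_g$ for all $i$ and all $w\in\Omega\cup\{1\}$. By induction, $q^jA_j\subseteq S_{gj}$. This space has dimension at most $r(gj+1)^k$ over $\Rat$.
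\end{proof}

\begin{lemma}[Collision]\label{lem:collision}
For every simple RGNN of transcendence degree $k$ there is a constant $\gamma$ with the following property. Let $T\in\Nat$, let $a$ be a label, and let $Q,P_1,\dots,P_m$ be pointed graphs with $m>\gamma(T+1)^k$. Put $J(x)=a\langle Q,x_1\cdot P_1,\dots,x_m\cdot P_m\rangle$. Then there are distinct vectors $x,x'$ of positive integers with
\begin{equation}\label{eq:collision}
H_T(J(x))=H_T(J(x'))\qquad\text{and}\qquad\sum_jx_jH_T(P_j)=\sum_jx'_jH_T(P_j).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of weights, $d$ the dimension, and $L$ the number of affine maps in $\mathrm{CMB}$. An affine map takes vectors over $A_j$ to vectors over $A_{j+1}$, while sums and ReLUs preserve $A_j$. So in every graph, the features at time $t$ lie in $A_{Lt+1}$. Let $r$ be the rank of $A=A_{LT+1}$. By Lemma~\ref{lem:rank}, we can choose $\gamma$ independently of $T$ so that $2dr\le\gamma(T+1)^k$.

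No edge enters the root of $J(x)$, so at time $t$ the root receives $H_t(Q)+\sum_jx_jH_t(P_j)$. Fix which ReLUs are active at the root during the first $T$ iterations. For the vectors $x$ that produce this pattern, induction over the affine maps shows that each component of $H_T(J(x))$ equals $\beta_0+\sum_jx_j\beta_j$, with $\beta_0,\dots,\beta_m\in A$ independent of $x$. The components of $\sum_jx_jH_T(P_j)$ have the same shape.

There are finitely many patterns. Fix a basis of $A$. There is then a constant $b$ such that, for all $N$ and all $x\in\{1,\dots,N\}^m$, these $2d$ numbers have integer coordinates of absolute value at most $bN$. They take at most $(2bN+1)^{2dr}$ joint values. Since $m>2dr$, this is less than $N^m$ for large $N$.
\end{proof}

A collision at time $T$ does no lasting harm if the successors go on transmitting. If they have converged, it is permanent.

\begin{lemma}[Forgetting]\label{lem:forget}
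In the setting of Lemma~\ref{lem:collision}, suppose that the RGNN converges within $T$ iterations on each $P_j$. Then there is an index $i$ such that for every $Q'\sim_TQ$ there are two joins $J$ and $J'$, with root label $a$, satisfying the following.
\begin{enumerate}
\item Both consist of one copy of $Q'$ and at least one copy of $U_T(P_i)$ and of each $P_j$ with $j\ne i$. In addition, $J'$ has at least one copy of $P_i$.
\item $H_t(J)=H_t(J')$ for all $t\ge T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x,x'$ from Lemma~\ref{lem:collision}. After exchanging them if necessary, $x_i<x'_i$ for some $i$. Put
\begin{align*}
J&=a\bigl\langle Q',\ x_i\cdot U_T(P_i),\ (x_j\cdot P_j)_{j\ne i}\bigr\rangle,\\
J'&=a\bigl\langle Q',\ x_i\cdot U_T(P_i),\ (x'_j\cdot P_j)_{j\ne i},\ (x'_i-x_i)\cdot P_i\bigr\rangle.
\end{align*}
Then $J\sim_TJ(x)$ and $J'\sim_TJ(x')$, so $H_T(J)=H_T(J')$ by \eqref{eq:local} and~\eqref{eq:collision}. The graphs $Q'$ and $U_T(P_i)$ contribute equally to the sums received by the two roots. At any time $t\ge T$, these sums therefore differ by
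\[
\sum_j(x'_j-x_j)H_t(P_j)=\sum_j(x'_j-x_j)H_T(P_j)=0.
\]
The second claim follows by induction on $t$.
\end{proof}

\subsection{Sampling a Signal}

Let $\cR$ be a simple RGNN over $X$ that has integer weights and satisfies the bounded-change condition. It need not converge. Suppose that one of its components is always $0$ or $1$, and say that a vertex \emph{signals} when this component is $1$.

Add two labels, \emph{wait} and \emph{stop}, which $\cR$ treats like some fixed label of $X$. Define the classifier $f_\cR$ to accept $v$ if, for some $t\ge0$, the distance from $v$ to the nearest \emph{stop} vertex is $t+1$ and some successor of $v$ with a label in $X$ signals at time $t$. This classifier is invariant, since graded bisimilarity preserves both that distance and the runs at the successors.

\begin{lemma}\label{lem:sample}
The classifier $f_\cR$ is expressed by a simple halting RGNN that has integer weights, runs in time $n$, and satisfies the range and bounded-change conditions. Its features are those of $\cR$ and finitely many bits.
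\end{lemma}

\begin{proof}
Run $\cR$, and keep a bit $g$ which says that the vertex signals and has a label in $X$. Add bits $r$ and $w$, initially set exactly at the \emph{stop} vertices, and an output bit $o$, initially $0$. Update them by
\[
w_{t+1}=\neg r_t\wedge[\Sigma r_t\ge1],\qquad r_{t+1}=r_t\vee w_{t+1},\qquad
o_{t+1}=o_t\vee\bigl(w_{t+1}\wedge[\Sigma g_t\ge1]\bigr).
\]
These updates are ReLU networks with integer weights. The bit $w_t$ is set exactly at the vertices whose distance to a \emph{stop} vertex is $t$. Let $\mathrm{Hlt}=1-2w$. The finite distances that occur form an initial segment of $\{0,\dots,n-1\}$. So the run halts by time $n$, and only after every one of them has been processed.
\end{proof}

\begin{definition}[Isolated family]
Pointed graphs $P_1,\dots,P_m$ over $X$ are \emph{isolated} by $\cR$ if, for each $i$:
\begin{enumerate}
\item at infinitely many times, the root of $P_i$ signals and the root of no other $P_j$ does; and
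\item for every $T\ge1$, the root of $U_T(P_i)$ signals only finitely often.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:isolated}
Let $\cC$ be a simple converging RGNN of transcendence degree $k$ that expresses $f_\cR$, and let $\gamma$ be its constant from Lemma~\ref{lem:collision}. If $\cC$ converges within $T\ge1$ iterations on every member of an isolated family of size $m$, then $m\le\gamma(T+1)^k$.
\end{lemma}

\begin{proof}
Suppose not. Apply Lemma~\ref{lem:forget} to $\cC$, with $a=\textit{wait}$ and with $Q$ a single \emph{wait} vertex with a loop. This gives an index $i$. Choose $t>T$ at which the root of $P_i$ signals, while the roots of $U_T(P_i)$ and of the other $P_j$ do not. Let $Q'$ be a path with $t$ edges whose last vertex is labelled \emph{stop} and whose other vertices are labelled \emph{wait}. Then $Q'\sim_TQ$.

The roots of the resulting joins $J$ and $J'$ are at distance $t+1$ from the only \emph{stop} vertex. Hence $f_\cR(J)=0$ and $f_\cR(J')=1$. But $\cC$ gives both roots the same feature vector from time $T$ on, a contradiction.
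\end{proof}

\subsection{Two Isolated Families}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemmas~\ref{lem:sample} and~\ref{lem:isolated}, it suffices to give an RGNN $\cR_1$ with features in $\{0,1\}$ and an RGNN $\cR_2$ that isolate, for every $n\ge3$, families of $2^{n-1}-1$ and of $2^{\binom{n-2}{2}}$ graphs with $n$ vertices, respectively. Since these sizes are unbounded, $k=0$ is then impossible. Put $s=n-1$.

\emph{The first family.} A label of $\cR_1$ specifies an initial signal and a kind, \emph{one} or \emph{all}. A vertex of kind \emph{one} signals at time $t+1$ if exactly one successor signals at time $t$. A vertex of kind \emph{all} does so if no successor is silent at time $t$. This is a legal vertex program whose registers are bits.

Let $Y^s+\sum_{j<s}p_jY^j$ be a primitive polynomial over $\mathbb{F}_2$. Take vertices $0,\dots,s-1$ of kind \emph{one}, with an edge from $j$ to $j-1$ for $j\ge1$, and from $j$ to $s-1$ whenever $p_j=1$. Each has at most two successors, so it adds their signals modulo $2$. If we read the signals $x_j$ as the element $\sum_jx_jY^j$ of $\mathbb{F}_{2^s}$, then one iteration multiplies this element by $Y$, which generates the multiplicative group. Add an initially silent root of kind \emph{all} with edges to these $s$ vertices.

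The family has one member for each of the $2^s-1$ nonzero initial elements. At every time exactly one member has all $x_j$ equal to $1$, and each member does so infinitely often. This gives the first condition. In an unravelling of depth $T\ge1$, all vertices of kind \emph{one} eventually stay silent, by induction on their height. So does the root, which gives the second condition.

\emph{The second family.} The labels of $\cR_2$ are \emph{black} and \emph{white}. Three processes run in parallel on bits and counters.
\begin{itemize}
\item A black vertex $v$ waits until all its black successors have finished. It then computes $\mathrm{code}(v)=2^{\sigma}$, where $\sigma$ is the sum of their codes, stores the result in a counter, and declares itself finished. White vertices keep this counter at $0$.
\item Every vertex sweeps a counter through $0,1,0,1,2,1,0,\dots$. This counter depends only on the time, and takes every value in $\Nat$ infinitely often.
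\item A bit \emph{finite}, initially $0$, is set once it is set at all successors.
\end{itemize}
A vertex signals at time $t+1$ if, at time $t$, it has finished, its code equals the sweeping counter, and its bit \emph{finite} is $0$. Lemma~\ref{lem:program} gives $\cR_2$, with integer weights.

A member of the family has black vertices $1,\dots,s$, with root $s$. It has all edges from $i$ to $i-1$, and an arbitrary set of edges from $i$ to $j$ with $j\le i-2$. The root also has an edge to a white vertex with a loop. There are $2^{\binom{s-1}{2}}$ members.

In each member, $\mathrm{code}(1)<\dots<\mathrm{code}(s)$ are powers of two, as in Ackermann's (1937) coding of finite sets. The binary expansion of $\log_2\mathrm{code}(i)$ thus lists the codes of the black successors of $i$, and the largest of them is $\mathrm{code}(i-1)$. So $\mathrm{code}(s)$ determines all the codes, and then all the edges. Distinct members therefore have distinct root codes. The bit \emph{finite} is never set at their roots, so the first condition holds. In a finite tree that bit is eventually set everywhere, so the second condition holds too.
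\end{proof}

\section{The Upper Bound}\label{sec:upper}

Fix an invariant classifier $f$ and a number $\theta\in(0,1)$ with a computable transcendence measure $\tau$. We first explain how to decode a sum of powers of $\theta$. We then give the construction and prove that it converges.

\subsection{Decoding a Sum}

The following standard observation supplies suitable numbers $\theta$.

\begin{lemma}\label{lem:measure}
Every computable transcendental number has a computable transcendence measure. Almost every $\theta\in(0,1)$ has a polynomial one.
\end{lemma}

\begin{proof}
For each $N$ there are at most $2^{(N+2)(N+1)}$ polynomials $p$ to consider. In the first case, approximate each of the nonzero numbers $p(\theta)$ until it is bounded away from $0$. For the second, the leading coefficient of $p$ is a nonzero integer, so $|p(\theta)|<2^{-2N^3}$ forces $\theta$ to lie within $2^{-2N^2}$ of a complex root of $p$. The numbers $\theta$ for which this happens for some $p$ form a set of Lebesgue measure at most $2N\cdot2^{(N+2)(N+1)-2N^2}$. These bounds are summable. By the Borel--Cantelli lemma, almost every $\theta$ has the transcendence measure $2(N+N_0)^3$ for some $N_0$.
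\end{proof}

We use the algorithm of Lenstra, Lenstra and Lov\'asz (1982). Given an integer basis of a lattice of rank $M+1$, it finds in polynomial time a nonzero lattice vector at most $2^{M/2}$ times as long as a shortest one. Its use below follows Kannan, Lenstra and Lov\'asz (1988).

\begin{lemma}[Decoding]\label{lem:decode}
Suppose a counter holds $M\ge1$ and a register holds $y=\sum_{j=1}^Mx_j\theta^j$, where $x_j\in\Nat$ and $\sum_jx_j\le M$. A vertex can compute $x_1,\dots,x_M$ using only legal tests and coefficients in $\Rat\cup\{\theta\}$. The number of iterations is bounded by a computable function of $M$, and by a polynomial if $\tau$ is a polynomial.
\end{lemma}

\begin{proof}
We first show how to compare $w\in\{\theta,y\}$ with a number $r\in[0,M]$ that has $b$ binary digits after the point. The number $2^b(w-r)$ is the value at $\theta$ of an integer polynomial with degree at most $M$ and coefficients bounded by $2^{b+M}$. So $w-r$ is zero or has absolute value at least $2^{-e}$, where $e=b+\tau(b+M)$. Build $r$ in a register, by $b$ assignments of the form $u:=(u+\text{digit})/2$ and at most $M$ increments. Put $\clip(w-r)$ in a cleared register, and apply $u\mapsto\clip(2u)$ to it $e$ times, using a second cleared register. The result is the sign of $w-r$, which can be tested legally. The register holding $r$ is cleared by $M$ updates $u\leftarrow u+\clip(-u)$.

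Binary search now gives $\theta$ and $y$ to any desired precision, and the rest is a Turing machine computation. Put $N=3M+2$ and $b=N+\tau(N)+1$. Compute integers $\hat y$ and $\hat\theta_1,\dots,\hat\theta_M$ within $1$ of $2^by$ and of $2^b\theta,\dots,2^b\theta^M$. Consider the lattice of all vectors
\[
\Bigl(a_0,\dots,a_M,\ a_0\hat y-\sum_{j=1}^Ma_j\hat\theta_j\Bigr),\qquad a_0,\dots,a_M\in\Int.
\]
The choice $(1,x_1,\dots,x_M)$ gives a vector of length at most $2(M+1)$. Lattice reduction therefore returns a nonzero vector whose entries are bounded by $\Lambda=2^{M+1}(M+1)$. Note that $(M+2)\Lambda\le2^N$.

For the returned vector, let $p(Y)=\sum_{j=1}^M(a_0x_j-a_j)Y^j$. Its coefficients are bounded by $(M+1)\Lambda\le 2^N$. The number $2^bp(\theta)$ differs from the last entry of the vector by at most $(M+1)\Lambda$. Hence $|p(\theta)|\le2^{N-b}<2^{-\tau(N)}$, and so $p=0$. Since the vector is nonzero, $a_0\ne0$, and $x_j=a_j/a_0$.
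\end{proof}

\subsection{Construction}

List all pointed graphs whose vertex set has the form $\{1,\dots,s\}$ as $B_1,B_2,\dots$, by increasing size and then lexicographically. The graph $B_h$ is computable in time polynomial in $h$, and $|B_h|\le\min(h,1+\sqrt{\log_2h})$. Every pointed graph with $n$ vertices is isomorphic to some $B_h$ with $h\le2^{O(n^2)}$.

A vertex has a \emph{guess} $h$ and a \emph{level} $\ell\ge h$, both initially $1$. It displays four registers to its predecessors: the constant $1$, the level $\ell$, the number $z=\theta^h$, and a \emph{flag}. The flag is $1$ at time $t$ exactly if the guess changed between times $t-1$ and $t$. A vertex \emph{sees a flag} in an iteration if the sum of flags that it receives is positive. It records such events in its control state.

A vertex is \emph{awake} or \emph{asleep}, and is initially awake. An awake vertex runs two processes in parallel, a worker and a timer.

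\paragraph{The Worker.}
The worker at a vertex $v$ with $D$ successors proceeds in \emph{rounds} of five steps.
\begin{enumerate}
\item \emph{Read.} In one \emph{attempt}, count up to $D=\Sigma1$, and then count back down while executing $y\leftarrow y+\clip(\Sigma z-y)$ a total of $D$ times. Repeat until an attempt passes in which no flag is seen.
\item \emph{Decode.} Increase a counter $M$, initially $1$, until $M\ge\Sigma\ell$. Use Lemma~\ref{lem:decode} to recover from $y$ the guesses $h_1,\dots,h_D$ of the successors. Let $J=\lambda(v)\langle B_{h_1},\dots,B_{h_D}\rangle$.
\item \emph{Fit.} Increase a counter $\ell'$ until it equals the level. Let $h'$ be the least index in $\{1,\dots,\ell'\}$ that maximises $\alpha(B_{h'},J)$. Record whether $h'=h$ and whether $B_{h'}\sim J$. Determine $f(B_{h'})$. Compute $\theta^{h'}$ in a private register, by repeating $u':=\theta u$ and $u:=u'$.
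\item \emph{Wait.} Clear the work tapes, and wait for $\ell'$ iterations.
\item \emph{Publish.} In a single iteration, set $z:=\theta^{h'}$, set the output to $f(B_{h'})$, and raise the flag if $h'\ne h$. Fall asleep if $B_{h'}\sim J$ and no flag has been seen from the start of the successful attempt up to and including this iteration. Otherwise begin a new round.
\end{enumerate}
A flag is lowered after one iteration. Apart from this, a sleeping vertex changes nothing until it sees a flag, at which point it wakes and begins a round.

The register $y$ starts at $0$ and, like $\Sigma z$, always lies in $[0,D]$. During a successful attempt $\Sigma z$ is constant, so the attempt ends with $y$ equal to it. Levels never decrease, so the number $M$ of step~2 bounds both $D$ and the guesses that were read. Lemma~\ref{lem:decode} therefore applies, and the program is legal.

If $f$ is computable, step~3 runs a Turing machine for it. For arbitrary $f$, one register is initialised to the infinite stack $f(B_1)f(B_2)\cdots$. Step~3 moves $h'$ bits to another stack and back, and so reads $f(B_{h'})$. This initial value is the further real weight in Proposition~\ref{prop:upper}.

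As long as the graph has at most $c$ vertices and no level exceeds $c$, we have $M\le c^2$, $\ell'\le c$ and $|J|\le c^2+1$. So there is a computable function $R$ such that, under these conditions, a vertex spends at most $R(c)-c$ iterations on steps 2--5 of any one round. This bound does not depend on when the levels are increased.

\paragraph{The Timer.}
Put
\[
W(c)=6(c+1)R(c),\qquad F(c)=c\,(W(c)+1).
\]
At level $\ell$, the timer computes $F(\ell)$, counts down from it, and then increments $\ell$. It is paused while the vertex sleeps. A vertex thus leaves level $\ell$ only after at least $F(\ell)$ awake iterations there. It spends at most $F'(\ell)$ awake iterations there, for some function $F'$ independent of the graph.

\subsection{Correctness}

Fix a graph $G$ with $n$ vertices. Write $h_t(v)$ for the guess of $v$ at time $t$. Let $J_t(v)$ be the join, with label $\lambda(v)$, of the graphs $B_{h_t(u)}$ with $u\in\nbr(v)$. Define the \emph{accuracy}
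\[
a_t=\min_v\alpha\bigl(B_{h_t(v)},(G,v)\bigr).
\]
By~\eqref{eq:join}, every vertex $v$ satisfies
\begin{equation}\label{eq:gain}
\alpha\bigl(J_t(v),(G,v)\bigr)\ge a_t+1.
\end{equation}

Let $\kappa\ge1$ be a constant such that an attempt takes at most $\kappa n$ iterations. Choose $c_0=2^{O(n^2)}$ with $c_0\ge\kappa n(n+2)$ such that every $(G,v)$ is isomorphic to one of $B_1,\dots,B_{c_0}$. Put
\[
c=c_0+n\sum_{\ell<c_0}F'(\ell),
\]
and abbreviate $R(c)$ to $R$. A \emph{window} is an interval $[t_0,t_0+W(c)]$ of times throughout which no level exceeds $c$ and every awake vertex has level at least $c_0$.

The argument rests on three lemmas, which we state before proving them.

\begin{lemma}[Window]\label{lem:window}
Some window ends before time $F(c)$.
\end{lemma}

\begin{lemma}[Progress]\label{lem:progress}
If $t$ lies in a window starting at $t_0$, and $t\ge t_0+3jR$, then $a_t\ge j$.
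\end{lemma}

\begin{lemma}[Convergence]\label{lem:convergence}
At the end of a window, the run is at a fixed point and every vertex $v$ outputs $f(G,v)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
No vertex leaves level $c$ before time $F(c)$. The number of times at which some vertex is awake with a level below $c_0$ is at most $n\sum_{\ell<c_0}F'(\ell)$, which is less than $c$. Divide the times $0,\dots,F(c)-1$ into $c$ blocks of $W(c)+1$ consecutive times. One block contains no such time.
\end{proof}

The other two proofs need a bound on the length of a round, and two facts about guesses.

\begin{lemma}\label{lem:round}
If $[t,t+R]$ is contained in a window, every round in progress at time $t$ has ended by time $t+R$.
\end{lemma}

\begin{proof}
Between two flags in the window, a vertex executes a whole round with $\ell'\ge c_0$. By step~4, the flags are more than $c_0$ iterations apart. So among any $c_0$ consecutive iterations of the window, a vertex sees a flag in at most $n$. Each of these spoils at most one attempt. The attempt in progress and the next $n+1$ fit into $c_0$ iterations, so one of them succeeds. Steps 2--5 take at most $R-c\le R-c_0$ further iterations.
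\end{proof}

\begin{lemma}\label{lem:guess}
\leavevmode
\begin{enumerate}
\item If $v$ is asleep at time $t$, then $\alpha(B_{h_t(v)},(G,v))\ge a_{t-1}+1$.
\item If a round at $v$ reads the guesses of time $t$ and has $\ell'\ge c_0$, then its result $h'$ satisfies $\alpha(B_{h'},(G,v))\ge a_t+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, $v$ has seen no flag since its last successful attempt began. The guesses that it read are therefore still those of time $t-1$. It fell asleep, so $B_{h_t(v)}\sim J_{t-1}(v)$, and \eqref{eq:gain} applies.

For the second claim, a copy of $(G,v)$ is among the candidates in step~3. The chosen candidate fits at least as well, so
\[
\alpha(B_{h'},J_t(v))\ge\alpha((G,v),J_t(v))\ge a_t+1.
\]
Now apply~\eqref{eq:ultra}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
We use induction on $j$, the case $j=0$ being trivial. Let $t\ge t_0+3(j+1)R$ lie in the window. By the induction hypothesis, the accuracy is at least $j$ throughout $[t-3R,t]$. Fix a vertex $v$. We show that $\alpha(B_{h_t(v)},(G,v))\ge j+1$.

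If $v$ is asleep at time $t$, this follows from Lemma~\ref{lem:guess}(1). Otherwise, by Lemma~\ref{lem:round}, its current round began at a time $s>t-R$. Guesses change only at the end of a round, so $h_t(v)=h_s(v)$. There are two cases.
\begin{enumerate}
\item If $v$ was asleep at time $s-1$, then $h_s(v)=h_{s-1}(v)$, and Lemma~\ref{lem:guess}(1) applies at time $s-1$.
\item Otherwise, $h_s(v)$ is the result of a round that ended at time $s$. By Lemma~\ref{lem:round}, that round began no earlier than $s-R>t-2R$. It lies within the window, so it has $\ell'\ge c_0$, and Lemma~\ref{lem:guess}(2) applies.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convergence}]
Let the window start at $t_0$, and put $t^*=t_0+3(2c+1)R$, so that it ends at $t^*+3R$. Within the window, $|B_{h_t(v)}|+n\le2c$. By Lemma~\ref{lem:progress} and~\eqref{eq:finite}, we have $B_{h_t(v)}\sim(G,v)$ for all $v$ and all $t\in[t^*,t^*+3R]$.

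Every guess is the least index of its $\sim$-class. This holds for the initial guess $1$, and for later guesses by the tie-breaking rule of step~3. Hence no guess changes during $[t^*,t^*+3R]$, and no flag is up at the times $t^*+1,\dots,t^*+3R$.

A vertex that is asleep at one of these times therefore stays asleep until the window ends. A vertex that is awake at time $t^*+1$ finishes its round within $R$ iterations. If it begins another round, that round has $J\sim(G,v)$, finds a candidate graded bisimilar to $J$, and sees no flag. So every vertex is asleep by time $t^*+2R+1\le t^*+3R$. With all vertices asleep and all flags down, nothing changes any more. Each vertex has published at least once, and its output is $f(B_h)$ for its final guess $h$. This equals $f(G,v)$ because $f$ is invariant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Lemma~\ref{lem:program}, the program is a simple RGNN with the stated weights. By Lemmas~\ref{lem:window} and~\ref{lem:convergence}, it expresses $f$ and converges before time $F(c)$.

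Now let $\tau$ be a polynomial. For $h'\le c$, looking up $f(B_{h'})$ takes $O(c)$ iterations. Computing it with an algorithm of running time $2^{O(n^2)}$ takes $c^{O(1)}$ iterations, since $|B_{h'}|\le1+\sqrt{\log_2c}$. In both cases $R$, and hence $F$ and $F'$, can be chosen to be polynomials. Then $c$ and $F(c)$ are polynomial in $c_0=2^{O(n^2)}$.
\end{proof}

\section{The Graded Modal $\mu$-Calculus}\label{sec:mu}

The lower bound exploits a reader that needs an unbounded amount of information from successors that have converged. For a \muGML{} sentence, finitely many truth values are enough.

We use the standard presentation of a sentence as a nested system of equations $Z_i=_{\sigma_i}\psi_i$, for $i=1,\dots,r$. Here $\sigma_i\in\{\mu,\nu\}$, the variable $Z_1$ is outermost, and each $\psi_i$ is a graded modal formula of depth at most one that is positive in the variables. The sentence defines one component of the solution. On a fixed graph, this is a Boolean equation system, and its solution is given by the winning positions of a parity game (Arnold and Niwi\'nski 2001). We need one consequence.

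\begin{lemma}\label{lem:freeze}
Let $S$ be a set of vertices closed under successors. Fixing the variables at the vertices of $S$ to their values in the solution does not change the solution at the other vertices.
\end{lemma}

\begin{proof}
A play that reaches a position at a vertex of $S$ stays at vertices of $S$. The parity condition ignores finite prefixes. So we may end the play at that position and award it to the player who wins from there.
\end{proof}

\subsection{Construction}

Each vertex displays bits $Z_1,\dots,Z_r$, which it keeps unchanged while asleep. The run consists of \emph{phases} $j=1,2,\dots$, and the length of phase $j$ depends only on $j$. At its start, every vertex is either a \emph{leader}, holding $j$ in a counter, or asleep with cleared counters. In phase~1 all vertices are leaders. Let $\delta(v)$ be the distance from $v$ to the nearest leader. The \emph{participants} are the vertices with $\delta\le j$, and those with $\delta=j$ form the \emph{border}.

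\paragraph{Recruitment.}
The leaders wake and synchronise the participants with signals of two speeds, as in the firing squad problem (Minsky 1967). Measure time from the start of the phase. Leaders display \emph{open} at time $0$ and \emph{close} at time $j$. A sleeping vertex is woken by \emph{open} and ignores everything else. It displays \emph{open} two iterations after a successor first does so, and \emph{close} one iteration after a successor first does so. If these two moments coincide, it displays neither.

By induction on $\delta$, the two moments of a participant are $2\delta$ and $j+\delta$. They coincide exactly on the border. So border vertices recognise themselves, and non-participants stay asleep. Each participant counts the gap $j-\delta$ between its two moments and then waits equally long, which brings it to time $2j$.

At time $2j$ the leaders display \emph{go}. Every other participant does so one iteration after a successor first does, which is at time $2j+\delta$. It then waits for another $j-\delta$ iterations. Every participant thus recognises both time $2j$ and time $3j$, and obtains $j$ by counting the iterations between them.

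\paragraph{Evaluation.}
From time $3j$, the participants execute $\mathrm{Eval}(1)$. The procedure $\mathrm{Eval}(r+1)$ does nothing. For $i\le r$, the procedure $\mathrm{Eval}(i)$ sets $Z_i$ to $0$ if $\sigma_i=\mu$ and to $1$ if $\sigma_i=\nu$, and then repeats the following $j$ times:
\[
\mathrm{Eval}(i+1);\qquad Z_i:=\psi_i.
\]
The formula $\psi_i$ is evaluated on the displayed bits, including those of sleeping successors. The control flow depends only on $j$, so the participants stay in lockstep. As in the counting algorithm of Bollen et al.\ (2025), we monitor stability: a participant \emph{objects} if, in some call of some $\mathrm{Eval}(i)$, the last of the $j$ assignments changes its bit $Z_i$.

Participants that object or lie on the border become the leaders of phase $j+1$. The others clear their counters and fall asleep. This takes a fixed number $O(j)$ of iterations, after which the next phase begins.

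\subsection{Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:mu}]
The program uses only bits and counters, so Lemma~\ref{lem:program} gives a simple RGNN with integer weights.

In phase $n+1$ the border is empty. By induction from the innermost call, every call performs $n+1$ steps of a monotone fixed-point iteration on at most $n$ participants. It therefore computes the exact fixed point, and no vertex objects. So all vertices are asleep after this phase at the latest, and the run has converged. Phase $j$ takes $O(j^r)$ iterations, which gives $O(n^{r+1})$ in total.

Let $\mathrm{last}(v)$ be the last phase in which $v$ participates. In that phase, $v$ neither objects nor lies on the border. All its predecessors then participate too. Hence $\mathrm{last}(v)\ge\mathrm{last}(u)$ for every edge $(v,u)$.

We show by induction on $j$ that the vertices of $U=\{v\mid\mathrm{last}(v)=j\}$ end with the correct bits. Put $S=\{v\mid\mathrm{last}(v)<j\}$. Both $S$ and $S\cup U$ are closed under successors. During phase $j$, the vertices of $S$ are asleep and, by the induction hypothesis, display the correct bits. The evaluation on $U$ depends only on $U$ and on these constants. No vertex of $U$ objects. By induction from the innermost call, every call therefore reaches the exact least or greatest fixed point on $U$. By Lemma~\ref{lem:freeze}, the resulting bits are correct.
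\end{proof}

\section{Related Work}\label{sec:related}

Kuusisto and Lutz (2026) survey the logical expressiveness of recurrent GNNs. Pflueger, Tena Cucala and Kostylev (2024) obtain all invariant classifiers with unrestricted aggregation and combination functions, without requiring a fixed point. Rosenbluth and Grohe (2025) obtain all computable functions invariant under colour refinement with rational ReLU networks and polynomial overhead, but give every vertex the size of the graph. Lemma~\ref{lem:forget} does not apply to their model, because a vertex then knows when it is part of a large graph. Bonet (2026) studies convergence on directed graphs with set-based aggregation. His inexpressibility result assumes, among other things, that only finitely many limit vectors occur. Proposition~\ref{prop:lower} makes no assumption on the fixed points.

The idea of guessing a small graph that explains what a vertex sees comes from anonymous distributed computing; see Boldi and Vigna (2002) and, for dynamic networks, Di Luna and Viglietta (2024). There, vertices exchange whole views and local computation takes no time. Our vertices receive only a sum and need rounds of unequal length to process it, which is the reason for the levels and the timer. Storing an oracle in a real weight is due to Siegelmann and Sontag (1994).

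Sums of linearly independent real numbers are used to encode multisets by Bravo, Kozachinskiy and Rojas (2024) and by Kojelis and Lutz (2026), in both cases with analytic activation functions. Amir et al.\ (2023) and Khalife and Basu (2023) show that piecewise linear and piecewise polynomial networks of fixed size suffer collisions. Lemma~\ref{lem:collision} is a statement of this kind. Such collisions do not by themselves limit a recurrent network, which may run for longer on larger inputs. The additional step is Lemma~\ref{lem:forget}, which makes a collision permanent and turns a difference in multiplicity into a difference in presence. The unravellings play a role similar to that of deletions in streaming lower bounds (Li, Nguyen and Woodruff 2014).

\section{Discussion}\label{sec:discussion}

For simple RGNNs with real weights, a halting test adds no invariant classifiers on directed graphs, but it can reduce the running time from $2^{\Theta(n^2)}$ to $n$. With algebraic weights, and in particular with rational ones, it does add classifiers. Neither effect occurs for \muGML, where integer weights give polynomial time.

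The lower bound is not confined to classifiers designed for it. Consider the classifier that asks whether the successors of a vertex fall into an odd number of graded bisimulation classes. It is computable in polynomial time. The members of our second family are pairwise not graded bisimilar, and none is graded bisimilar to a finite tree. If we take $Q'=Q$ to be a single vertex without edges, the joins $J$ and $J'$ of Lemma~\ref{lem:forget} differ by exactly one class. So this classifier also requires a transcendental weight, and its optimal convergence time is $2^{\Theta(n^2)}$.

Our results concern exact arithmetic and exact convergence. The construction of Section~\ref{sec:upper} relies on unbounded precision. The lower bound uses piecewise linearity, and it uses correctness on graphs of very large out-degree, although the slow convergence occurs on the small graphs $P_j$. We have not determined the constant in the exponent, and we do not know whether the dependence on $k$ in Proposition~\ref{prop:lower} is attained. It would also be interesting to characterise the classifiers for which integer weights and polynomial time suffice on directed graphs. By Theorem~\ref{thm:mu} and Proposition~\ref{prop:lower}, this class contains \muGML{} but omits a classifier that a halting RGNN computes in linear time with Boolean features.

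\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\small
\item Ackermann, W. 1937. Die Widerspruchsfreiheit der allgemeinen Mengenlehre. \emph{Mathematische Annalen} 114:305--315.
\item Amir, T.; Gortler, S.~J.; Avni, I.; Ravina, R.; and Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{NeurIPS}. arXiv:2306.06529.
\item Arnold, A., and Niwi\'nski, D. 2001. \emph{Rudiments of $\mu$-Calculus}. North-Holland.
\item Boldi, P., and Vigna, S. 2002. Universal dynamic synchronous self-stabilization. \emph{Distributed Computing} 15(3):137--153.
\item Bollen, J.; Van den Bussche, J.; Vansummeren, S.; and Virtema, J. 2025. Halting recurrent GNNs and the graded $\mu$-calculus. In \emph{KR}, 175--184.
\item Bollen, J., and Vansummeren, S. 2026. On halting vs converging in recurrent graph neural networks. arXiv preprint, April 2026.
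\item Bonet, B. 2026. Recurrent graph neural networks with set-based aggregation. arXiv:2609.15932.
\item Bravo, C.; Kozachinskiy, A.; and Rojas, C. 2024. On dimensionality of feature vectors in MPNNs. In \emph{ICML}. arXiv:2402.03966.
\item Di Luna, G.~A., and Viglietta, G. 2024. Universal finite-state and self-stabilizing computation in anonymous dynamic networks. arXiv:2409.00688.
\item Kannan, R.; Lenstra, A.~K.; and Lov\'asz, L. 1988. Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. \emph{Mathematics of Computation} 50:235--250.
\item Khalife, S., and Basu, A. 2023. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661.
\item Kojelis, D., and Lutz, C. 2026. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993.
\item Kuusisto, A., and Lutz, C. 2026. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011.
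\item Lenstra, A.~K.; Lenstra, H.~W.; and Lov\'asz, L. 1982. Factoring polynomials with rational coefficients. \emph{Mathematische Annalen} 261:515--534.
\item Li, Y.; Nguyen, H.~L.; and Woodruff, D.~P. 2014. Turnstile streaming algorithms might as well be linear sketches. In \emph{STOC}, 174--183.
\item Minsky, M. 1967. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\item Pflueger, M.; Tena Cucala, D.; and Kostylev, E.~V. 2024. Recurrent graph neural networks and their connections to bisimulation and logic. In \emph{AAAI}, 14608--14616.
\item Rosenbluth, E., and Grohe, M. 2025. Repetition makes perfect: Recurrent graph neural networks match message-passing limit. arXiv:2505.00291.
\item Scarselli, F.; Gori, M.; Tsoi, A.~C.; Hagenbuchner, M.; and Monfardini, G. 2009. The graph neural network model. \emph{IEEE Transactions on Neural Networks} 20(1):61--80.
\item Siegelmann, H.~T., and Sontag, E.~D. 1994. Analog computation via neural networks. \emph{Theoretical Computer Science} 131(2):331--360.
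\item Siegelmann, H.~T., and Sontag, E.~D. 1995. On the computational power of neural nets. \emph{Journal of Computer and System Sciences} 50(1):132--150.
\end{list}

\end{document}
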